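# Limit theorems for out-of-sample extensions of the adjacency spectral embedding under vertex turnover

Claude

*Autonomous unpublished manuscript*

**Abstract.** An out-of-sample extension places a new vertex in an existing graph embedding, and is usually viewed as a cheap approximation to recomputing that embedding. We ask what happens when vertices also leave the graph, so that before long every vertex has been embedded out of sample, against vertices that were themselves embedded out of sample. We study the least-squares extension of the adjacency spectral embedding under the random dot product graph. When all vertices have the same bounded expected degree, the adjacency spectral embedding is asymptotically uncorrelated with the latent positions. We prove that its out-of-sample extension, started from pure noise, nonetheless becomes correlated with every latent direction above the Kesten–Stigum threshold. We find the limiting correlation and the non-Gaussian limit law of an embedded vertex. In denser graphs, we prove that the extension keeps the in-sample error rate up to logarithmic factors, but that the whole embedding rotates, at a deterministic angular velocity given by an explicit commutator.

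## 1 Introduction

Graph embeddings represent the vertices of a network as points in a low-dimensional space. The adjacency spectral embedding (ASE; Sussman et al., 2012) does so using the leading eigenvectors of the adjacency matrix. When a vertex joins the graph, a new eigendecomposition can be avoided by regressing the newcomer's edges on the existing embedding. This is the least-squares *out-of-sample* (OOS) extension. Levin et al. (2019) showed that in dense random dot product graphs it has the same error rate and central limit theorem as the in-sample embedding.

That guarantee relies on the in-sample vertices, which serve as a fixed reference. In many networks, vertices leave as well as arrive, and the reference eventually disappears. What becomes of an embedding maintained only by the OOS extension once all of the in-sample vertices are gone?

One might expect it to degrade, as a copy of a copy does. We show that in sparse graphs it instead becomes better than the ASE that it was designed to approximate. In dense graphs it keeps its shape, but in general not its orientation.

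### 1.1 Background

Least-squares OOS extensions of spectral methods go back to Bengio et al. (2003). For the ASE they were analyzed by Tang et al. (2013) and Levin et al. (2018, 2019), and recently by Kumar et al. (2026). All of these works extend from a fixed in-sample embedding. Fiori et al. (2023) point out that the errors of existing vertices propagate to new ones, and propose to keep refining all positions by gradient descent.

At bounded average degree, the leading eigenvectors of the adjacency matrix reflect high-degree vertices and miss the latent structure (see Krzakala et al., 2013). The benchmark in this regime is the Kesten–Stigum threshold. For two symmetric communities, recovery from a single graph is impossible below it (Mossel et al., 2015) and possible above it (Massoulié, 2014; Mossel et al., 2018). Spectral methods reach it by changing the matrix, for example to the non-backtracking matrix (Bordenave et al., 2018; Stephan and Massoulié, 2020) or the Bethe Hessian (Dong and McKenzie, 2026). These methods process the whole graph.

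For algorithms that do a bounded amount of work per arriving vertex, the closest results are those of Wu et al. (2021). In a *growing* symmetric block model without side information, they show that local streaming algorithms do no better than guessing. Under regularity conditions, this remains true when global averages are also stored. Their positive results require side information about the labels.

As far as we know, the OOS extension has not been analyzed under turnover. We prove the following.

- At bounded constant expected degree, the unmodified least-squares extension attains the Kesten–Stigum threshold from an uninformative start (Theorem 1). It embeds each vertex once, stores no edges, and uses no side information or model parameters.
- In that regime, the normal limit of Levin et al. (2019) is replaced by the limit of a branching process martingale (Theorem 2).
- When degrees grow faster than every power of $\log n$, the embedding stays accurate but rotates. The angular velocity is determined by the covariance matrix in the central limit theorem of Levin et al. (2019) (Theorem 3).

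Several ideas come from elsewhere. Without edge noise, our moment equations are those of the similarity matching network of Pehlevan et al. (2015). For those equations, Lipshutz and Lipshutz (2026) found the decaying quantity that our Equation (7) generalizes, and proved convergence from almost every initial condition. Here edge noise creates the threshold, and we must control the random process itself, started next to a saddle point.

That one-directional propagation can suppress high-degree effects is known from asymmetric spectral methods (Bordenave et al., 2023). Our process also resembles the population dynamics algorithm (Mézard and Parisi, 2001) and broadcasting on random acyclic graphs (Makur et al., 2020). Random, diffusive drift of learned representations is studied by Qin et al. (2023).

### 1.2 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $\|\cdot\|_{\rm op}$ for the spectral norm, $\|\cdot\|_{2,\infty}$ for the largest row norm, $\succeq$ for the semidefinite order, and $s_+=\max(s,0)$. Constants $C,\kappa>0$ do not depend on $n$ or on time, and may change from line to line. We write $\tilde O(\epsilon)$ for a quantity of norm at most $C\epsilon\log^Cn$. An event holds *with high probability* if its probability tends to one. Throughout, $n$ is sufficiently large.

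### 1.3 Roadmap

Section 2 defines the process, Section 3 states the results, Section 4 applies them to block models, and Section 5 lists open questions. Complete proofs are in the appendices.

## 2 Out-of-sample Extension under Turnover

**Definition 1 (Random dot product graph).** Let $F$ be a distribution on $\mathbb R^d$ with $0\le x^Tz\le1$ for all $x,z\in\operatorname{supp}F$, and let $\rho\in(0,1]$. We write $(A,X)\sim\operatorname{RDPG}(F,n,\rho)$ if the rows $X_1,\dots,X_n$ of $X$ are i.i.d. from $F$ and, given $X$, the edges $A_{ij}$, $i<j$, are independent $\operatorname{Bernoulli}(\rho X_i^TX_j)$ variables.

Let $\mu=\mathbb EX_1$ and $\Delta=\mathbb EX_1X_1^T$. Without loss of generality, $\Delta=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$. Put
$$c=n\rho,\qquad \theta_k=c\lambda_k .$$
The $\theta_k$ approximate the nonzero eigenvalues of the edge probability matrix $\rho XX^T$.

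**Definition 2 (Turnover process).** Start from $(A^{(0)},X^{(0)})\sim\operatorname{RDPG}(F,n,\rho)$ and an embedding $\hat X^{(0)}\in\mathbb R^{n\times p}$. Each step uses fresh randomness, as follows.

1. A vertex with latent position $x\sim F$ arrives. It forms independent edges $a_i\sim\operatorname{Bernoulli}(\rho x^TX_i)$ to the $n$ current vertices.
2. It is embedded by the least-squares OOS extension,
$$\hat w=\arg\min_{w\in\mathbb R^p}\sum_{i=1}^n(a_i-\hat X_i^Tw)^2,\tag{1}$$
taking the minimizer of least norm if there are several.
3. A uniformly random vertex $J\in\{1,\dots,n\}$ leaves, and the newcomer takes its index.

The state after $t$ steps is $(A^{(t)},X^{(t)},\hat X^{(t)})$. We call $n$ steps a *generation*. Since departures are independent of everything else, $(A^{(t)},X^{(t)})\sim\operatorname{RDPG}(F,n,\rho)$ for every $t$. With high probability, no original vertex remains after $2\log n$ generations.

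If $\hat X^T\hat X$ is stored, a step costs $O(p\sum_ia_i+p^3)$ operations. At bounded degree, the expected cost per arrival is therefore bounded as $n$ grows.

## 3 Theoretical Results

### 3.1 Recovery at bounded average degree

In this subsection and the next, $c$ and $p$ are fixed. Let $r$ be the number of directions $k$ above the Kesten–Stigum threshold, that is, with $\theta_k^2>\theta_1$. We assume the following.

**(A1)** There is $\eta>0$ with $x^Tz\ge\eta$ for all $x,z\in\operatorname{supp}F$, and $x^T\mu$ is constant on $\operatorname{supp}F$.

**(A2)** We have $\theta_1>1$, $p\ge r$, and $\theta_k^2\ne\theta_1$ for every $k$.

**(A3)** For some constant $B$, with high probability, $\|\hat X^{(0)}\|_{2,\infty}\le Bn^{-1/2}$ and $\hat X^{(0)T}\hat X^{(0)}\succeq B^{-1}I$.

Under (A1), every newcomer has expected degree $\theta_1$ (see Appendix B). This is the usual setting for the Kesten–Stigum threshold, since degrees alone then reveal nothing. Assumption (A3) holds when the entries of $\hat X^{(0)}$ are independent random signs divided by $\sqrt n$. We call this the *random start*.

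We first record the familiar failure of the in-sample embedding.

**Proposition 1.** *Assume (A1), let $(A,X)\sim\operatorname{RDPG}(F,n,c/n)$, and let $\Pi$ project onto the top $p$ eigenvectors of $A$. Then $n^{-1}X^T\Pi X\to0$ in probability.*

The OOS extension behaves differently, on a graph with exactly the same distribution.

**Theorem 1.** *Assume (A1)–(A3), and let $\Pi_t$ project onto the column space of $\hat X^{(t)}$. Fix an integer $\gamma\ge2$ and let $\omega_n\to\infty$. Then, in probability and uniformly over $\omega_nn\log n\le t\le n^\gamma$,*
$$\frac1nX^{(t)T}\Pi_tX^{(t)}\longrightarrow\operatorname{diag}\left(\lambda_k\Big(1-\frac{\theta_1}{\theta_k^2}\Big)_+\right)_{k\le d}.\tag{2}$$
*The following limits hold in the same sense.*

- *The eigenvalues of $\hat X^{(t)T}\hat X^{(t)}$ converge to $\theta_1,\dots,\theta_r$ and $p-r$ copies of $\sqrt{\theta_1}$.*
- *If $k\le r$ and $\theta_k$ is simple, the squared cosine between the $k$-th left singular vector of $\hat X^{(t)}$ and the $k$-th column of $X^{(t)}$ converges to $1-\theta_1/\theta_k^2$.*

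*The order $n\log n$ cannot be improved. From the random start, there is $\kappa>0$ such that the left side of (2) tends to zero in probability, uniformly over $t\le\kappa n\log n$.*

*Proof outline.* The second moments of the embedding satisfy closed equations, which reduce to a gradient flow. The global minima of its potential give (2), and all other critical points are unstable. We show that the process can make only boundedly many moves of a given size, and that edge noise removes it from each saddle point in $O(\log n)$ generations. Appendix B gives the proof.

Some upper limit on $t$ is necessary. For fixed $n$, a run of isolated newcomers eventually replaces every vertex, after which the embedding is zero forever.

### 3.2 The limit law of an embedded vertex

For $w\in\operatorname{supp}F$, consider the branching process with a root of type $w$, in which the children of a particle of type $x$ form a Poisson process of intensity $c\,x^Tz\,F(dz)$. Write $X_v$ for the type of particle $v$ and $|v|$ for its depth. Define $Z_w\in\mathbb R^r$ by
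$$Z_{w,k}=\Big(1-\frac{\theta_1}{\theta_k^2}\Big)^{1/2}\lim_{m\to\infty}\theta_k^{-m}\sum_{|v|=m}X_{v,k}.$$
This is the martingale of Kesten and Stigum (1966). Its $m$-th increment has variance at most $(\theta_1/\theta_k^2)^m$, so it converges in $L^2$, with second moments bounded uniformly in $w$.

**Theorem 2.** *In the setting of Theorem 1, let $\omega_nn\log n\le t_n\le n^\gamma$. Let $\hat w$ be the embedding (1), computed against $\hat X^{(t_n)}$, of a newcomer with latent position $w\in\operatorname{supp}F$. There are matrices $Q\in\mathbb R^{p\times r}$ with orthonormal columns, depending only on the state at time $t_n$, such that*
$$\rho^{-1/2}Q^T\hat w\xrightarrow{\mathcal L}Z_w .$$

*Proof outline.* Near a minimum of the potential, the empirical characteristic function of the embedding approximately obeys the branching recursion. That recursion contracts by the factor $\theta_1/\theta_r^2$. Appendix C gives the proof.

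The limit has a nonzero mean and an atom at zero, so it is not Gaussian.

### 3.3 Rotation of the embedding in denser graphs

We now drop (A1)–(A3), allow any $F$, and take $p=d$. Define
$$\nu(z)=\mathbb E\big[X_1^Tz(1-\rho X_1^Tz)\big],\qquad\bar\Sigma=\Delta^{-1}\mathbb E[\nu(X_1)X_1X_1^T]\Delta^{-1},$$
and the antisymmetric matrix
$$\Omega=\tfrac12\big(\Delta^{-1}\bar\Sigma-\bar\Sigma\Delta^{-1}\big).$$
When $\rho=1$, we have $\bar\Sigma=\int\Sigma_{F,w}\,F(dw)$, where $\Sigma_{F,w}$ is the limiting covariance of the least-squares extension found by Levin et al. (2019).

**Theorem 3.** *Suppose that $n\rho$ grows faster than every power of $\log n$. Suppose that with high probability $\|\hat X^{(0)}-\sqrt\rho X^{(0)}Q\|_{2,\infty}=\tilde O(n^{-1/2})$ for an orthogonal matrix $Q$ depending on the initial state. Then for each fixed $T$, with high probability,*
$$\max_{t\le Tn^2\rho}\Big\|\hat X^{(t)}-\sqrt\rho\,X^{(t)}\exp\Big(\frac{t}{n^2\rho}\,\Omega\Big)Q\Big\|_{2,\infty}=\tilde O(n^{-1/2}).$$

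For $\rho=1$, the ASE satisfies the hypothesis (Levin et al., 2019, Lemma 1).

*Proof outline.* Equation (1) is a regression on noisy covariates, so it attenuates each newcomer's position by approximately the matrix $I-c^{-1}\Delta^{-1}\bar\Sigma$. Later regressions undo the symmetric part of this distortion. Its antisymmetric part is an infinitesimal rotation, which accumulates. Appendix D gives the proof.

## 4 Examples

**Two sparse communities.** Take two equally likely communities, with edge probability $c_{\rm in}/n$ within and $c_{\rm out}/n$ between them, where $c_{\rm in}>c_{\rm out}>0$. Then $\theta_1=(c_{\rm in}+c_{\rm out})/2$ and $\theta_2=(c_{\rm in}-c_{\rm out})/2$. Take $p=2$ and the random start. By Theorem 1, the squared correlation between the second left singular vector of $\hat X^{(t)}$ and the community labels tends to
$$1-\frac{2(c_{\rm in}+c_{\rm out})}{(c_{\rm in}-c_{\rm out})^2}$$
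whenever this is positive. When it is negative, no function of the current graph alone is correlated with the labels (Mossel et al., 2015). The same constant appears as the squared overlap of the non-backtracking eigenvector (Stephan and Massoulié, 2020).

For $c_{\rm in}=9$ and $c_{\rm out}=1$, the limit is $11/16$. Recomputing the ASE would lower it to zero.

**Dense block models.** Expanding the definition of $\Omega$ gives
$$\Omega=\tfrac12\Delta^{-2}\,\mathbb E\big[(\nu(X_1)-\nu(X_2))(X_1^TX_2)X_1X_2^T\big]\Delta^{-2}.$$
Let $F$ put masses $\pi_k$ on linearly independent points $x_1,\dots,x_d$ with positive inner products. The matrices $x_kx_l^T$ are then linearly independent, so $\Omega=0$ if and only if $\nu(x_1)=\dots=\nu(x_d)$. Rotation is therefore the generic behavior. For $d=2$, the angular speed is
$$|\Omega_{12}|=\frac{x_1^Tx_2\,|\nu(x_1)-\nu(x_2)|}{2\pi_1\pi_2\,|\det(x_1,x_2)|^3}.$$
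The model simulated by Levin et al. (2019) has $\rho=1$, $\pi_1=0.4$, $x_1=(0.2,0.7)^T$ and $x_2=(0.65,0.3)^T$. Its embedding turns by about $0.062$ radians every $n$ generations, although the distribution of the network never changes. A classifier trained on an early embedding must eventually be realigned.

## 5 Discussion and Conclusion

Under turnover, the least-squares OOS extension has a long-run behavior of its own. At bounded degree it finds structure that the ASE misses. At large degree it preserves the latent geometry while slowly rotating it.

Theorem 1 assumes constant expected degrees and excludes eigenvalues exactly at the threshold. Without constant degrees our moment equations change, and Theorem 3 suggests that the long-run state will rotate. We also do not claim optimality among algorithms that store the entire history, which contains more information than the current graph. Finally, it would be interesting to find the thresholds and angular velocities of the maximum-likelihood and Laplacian extensions of Levin et al. (2019).

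## Appendix A: Technical Results for the Turnover Process

Put $y_i=\rho^{-1/2}\hat X_i$. Let $x$ and $y=\rho^{-1/2}\hat w$ belong to the next newcomer. We write $\mathbb E_t$ for expectation given the history up to time $t$, and $\delta U=U_{t+1}-U_t$ for the increment of any process $U$. Angle brackets denote the average over the current vertices $i$. Suppressing the time index, define
$$G=\langle y_iy_i^T\rangle,\qquad H=\langle y_iX_i^T\rangle .$$
Note that $\|X_i\|\le1$. For any function $\phi$,
$$n\,\delta\langle\phi(X_i,y_i)\rangle=\phi(x,y)-\phi(X_J,y_J).\tag{3}$$
The two terms on the right are conditionally independent, and the second has conditional mean $\langle\phi(X_i,y_i)\rangle$.

**Lemma 1.** *If $G$ is invertible, then $y=c^{-1}G^{-1}\sum_ia_iy_i$, and*
$$\mathbb E_t[y\mid x]=G^{-1}Hx,\qquad\operatorname{Cov}_t(y\mid x)=c^{-1}G^{-1}\big\langle x^TX_i(1-\rho x^TX_i)y_iy_i^T\big\rangle G^{-1}.$$

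*Proof.* Solve the normal equations of (1) and use the conditional independence of the $a_i$. ∎

**Lemma 2.** *Let $v_{t+1}=(1-\kappa/n)v_t+\zeta_t$. If every sum of at most $n$ consecutive $\zeta_t$ has norm at most $\epsilon$, then*
$$\|v_t-(1-\kappa/n)^tv_0\|\le C_\kappa\epsilon.$$
*If the recursion is an inequality between scalars or symmetric matrices, the corresponding one-sided bound holds.*

*Proof.* Cut $\sum_{s<t}(1-\kappa/n)^{t-1-s}\zeta_s$ into blocks of length $n$, numbered $j=0,1,\dots$ from the end. By summation by parts, block $j$ has norm at most $2e^{-\kappa j}\epsilon$. ∎

*Proof of Proposition 1.* Fix $k$ and $m$. The degrees of the first $m$ vertices converge to independent Poisson variables with a common positive mean. With probability $1-O(1/n)$, none of these vertices lies on a triangle and no two are within distance three.

Taking $m$ large, the graph thus contains an induced disjoint union of $p$ stars with at least $k$ leaves each, with limiting probability as close to one as desired. By interlacing, its $p$-th eigenvalue $\lambda_p(A)$ is then at least $\sqrt k$. Hence $\lambda_p(A)\to\infty$ in probability.

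Finally, $\|\Pi X\|\le\|AX\|/\lambda_p(A)$. The quantity $\|AX\|^2$ is at most the sum of the squared degrees, whose mean is at most $n(c+c^2)$. ∎

## Appendix B: Proof of Recovery above the Kesten–Stigum Threshold

Let $\lambda$ be the constant value of $x^T\mu$. Then $\Delta\mu=\lambda\mu$. For an eigenvector $v$ with eigenvalue $\lambda_k$, the identity $\lambda_kx^Tv=\mathbb E[x^TX_1\,X_1^Tv]$ gives $\lambda_k\le\lambda$ on maximizing $|x^Tv|$ over $\operatorname{supp}F$. So $x^T\mu=\lambda_1$.

Put $\sigma^2=\lambda_1/c$, so that $\theta_k^2>\theta_1$ exactly when $\lambda_k>\sigma$. Set $N=n^\gamma+1$ and $t_1=\lceil n\log n\rceil$. We condition on an initial state satisfying the bounds in (A3).

### B.1 Moment equations and a priori bounds

Lemma 1 and (3) give
$$n\mathbb E_t\delta H=G^{-1}H\Delta-H,\tag{4}$$
$$n\mathbb E_t\delta G=G^{-1}H\Delta H^TG^{-1}+\sigma^2G^{-1}-G+O(\|G^{-1}\|/n).\tag{5}$$
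Define $K=G^2-HH^T-\sigma^2I$. Then
$$\delta K=G\,\delta G+\delta G\,G-H\,\delta H^T-\delta H\,H^T+(\delta G)^2-\delta H\,\delta H^T.\tag{6}$$
When (4) and (5) are substituted in the conditional mean of (6), the terms containing $\Delta$ cancel. Provided that $G$, $G^{-1}$ and the conditional fourth moments of $y$ and $y_J$ are bounded, this leaves
$$n\mathbb E_t\delta K=-2K+O(1/n).\tag{7}$$

**Lemma 3.** *There are a stopping time $\tau\le N$ and an event $\mathcal E$ of probability $1-o(1)$ with the following properties.*

*(a) For $t<\tau$, the matrices $G,G^{-1},H,K$ are bounded by a constant, (7) holds, and $\mathbb E_t(\|\delta H\|^6+\|\delta K\|^6)\le Cn^{-6}$.*

*(b) On $\mathcal E$, we have $\tau=N$, and $\|K_t\|\le Cn^{-1/3}$ for $t_1\le t<N$. Moreover, every sum of at most $n$ consecutive terms $\delta H-\mathbb E_t\delta H$ with $t<N$ has norm at most $n^{-1/3}$.*

*Proof.* Since $c\sigma=\sqrt{\theta_1}>1$, we can choose $0<\sigma_-<\sigma$ with
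$$\beta:=\theta_1(c\sigma_-)^{-3}<1.$$
In particular, $c\sigma_->1$. Using (A3), choose a constant integer $s_0$ with $e^{-2s_0}\|K_0\|<(\sigma^2-\sigma_-^2)/2$. Then choose a constant $0<g<\sigma_-$ with $e^{-s_0}G_0\succeq4gI$. Let $\tau_0$ be the first time that
$$\|K_t-(1-2/n)^tK_0\|>n^{-1/4}\quad\text{or}\quad G_t\not\succeq gI .$$

Let $t<\tau_0$. By Cauchy–Schwarz, $\|H\|^2\le\operatorname{tr}G$, and so $\operatorname{tr}G^2\le\operatorname{tr}G+C$. Thus $G$ and $H$ are bounded. If also $t\ge s_0n$, then $G^2\succeq\sigma^2I+K\succeq\sigma_-^2I$.

*Higher moments.* Put $m_q=\langle\|y_i\|^q\rangle$, and let $q\ge3$ be an integer. Expanding the power and summing over partitions $\mathcal P$ of $\{1,\dots,q\}$,
$$\mathbb E_t\Big[\Big(\sum_ia_i\|y_i\|\Big)^q\,\Big|\,x\Big]\le\sum_{\mathcal P}\prod_{b\in\mathcal P}\sum_i\rho\,x^TX_i\|y_i\|^{|b|}.$$
The one-block term has mean $\theta_1m_q$ over $x$. Hölder's inequality gives $m_j\le m_1^{(q-j)/(q-1)}m_q^{(j-1)/(q-1)}$, and $m_1$ is bounded. A partition with $k$ blocks therefore contributes at most $C_qm_q^{(q-k)/(q-1)}$. Hence
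$$\mathbb E_t\|y\|^q\le\|(cG)^{-1}\|_{\rm op}^q\Big(\theta_1m_q+C_q(1+m_q)^{(q-2)/(q-1)}\Big).\tag{8}$$
The right side is at most $C_q(1+m_q)$ for all $t<\tau_0$. It is at most $\frac{1+\beta}2m_q+C_q$ for $s_0n\le t<\tau_0$.

By (3), the numbers $b_t=\mathbb E[m_q(t)\mathbf 1_{t<\tau_0}]$ satisfy $b_{t+1}\le(1+C_q/n)b_t+C_q/n$ for $t<s_0n$, and
$$b_{t+1}\le\Big(1-\frac{1-\beta}{2n}\Big)b_t+\frac{C_q}n$$
afterwards. So $\sup_tb_t\le C_q$ for every $q$.

*Concentration.* It follows that $n\mathbf 1_{t<\tau_0}$ times the increment of any of $H,G,K,m_{24}$ has all moments bounded, uniformly in $n$ and $t$. By Burkholder's inequality, a sum of at most $n$ consecutive conditionally centered increments, stopped at $\tau_0$, has $L^q$ norm at most $C_qn^{-1/2}$. Let $\mathcal E$ be the event that all such sums before time $N$ have norm at most $n^{-1/3}$. Then $\Pr[\mathcal E^c]\le C_qNn^{1-q/6}$, which tends to zero for large $q$.

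*The stopping time is not reached.* Work on $\mathcal E$, with $t\le\min(\tau_0,N)$. Equation (8) gives $m_{24}(t)\le C_1$ for a constant $C_1$, by Gronwall's inequality up to time $s_0n$ and Lemma 2 afterwards. So (7) applies, and Lemma 2 gives
$$\|K_t-(1-2/n)^tK_0\|\le Cn^{-1/3}.$$
For $t\ge s_0n$, this implies $G_t\succeq\sigma_-I$. For $t\le s_0n$, the bound $n\mathbb E_t\delta G\succeq-G$ and Lemma 2 give
$$G_t\succeq(1-1/n)^tG_0-Cn^{-1/3}I\succeq2gI.$$
Hence $\tau_0>N$ on $\mathcal E$.

Let $\tau$ be the minimum of $\tau_0$, $N$ and the first time that $m_{24}>C_1$. We have proved (b). Part (a) follows from (3), (6) and (8). ∎

### B.2 The gradient flow

Define $\Gamma(H)=(HH^T+\sigma^2I)^{1/2}$ and
$$V(H)=\tfrac12\operatorname{tr}(H\Delta^{-1}H^T)-\operatorname{tr}\Gamma(H),\qquad\Psi(H)=\Gamma(H)^{-1}H\Delta-H=-\nabla V(H)\,\Delta .$$
The potential $V$ is real-analytic and coercive. Let $\Phi_s$ be the flow of $\dot H=\Psi(H)$. Along it, $V$ strictly decreases except at critical points. Since $\|\Gamma(H)^{-1}H\|_{\rm op}\le1$, large balls about zero are forward invariant. Fix such a closed ball $\mathcal B$ containing $H_t$ for all $t<\tau$.

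The inverse square root is Lipschitz on matrices $\succeq g^2I$, so
$$\|G^{-1}-\Gamma(H)^{-1}\|\le C\|K\|\qquad(t<\tau).\tag{9}$$
By (4), (9), Lemma 3(b) and Gronwall's inequality, on $\mathcal E$ we have
$$\|H_{t+k}-\Phi_{k/n}(H_t)\|\le Cn^{-1/3}\qquad(t\ge t_1,\ 0\le k\le n,\ t+k<N).\tag{10}$$

**Lemma 4.** *The function $V$ has finitely many critical values, and its set of global minimizers is*
$$\mathcal M=\{H:H^TH=(\Delta^2-\sigma^2I)_+\}.$$
*The other critical points form a compact set $\mathcal S$. Each $H\in\mathcal S$ has rank less than $p$. Its kernel is invariant under $\Delta$ and contains an eigenvector of $\Delta$ with eigenvalue greater than $\sigma$.*

*Proof.* At a critical point $\Gamma H=H\Delta$, so $\Gamma^2H=H\Delta^2$. With $W=H^TH$, this gives $W^2+\sigma^2W=W\Delta^2$. The left side is symmetric, so $W$ commutes with $\Delta^2$ and hence with $\Delta$.

In a common eigenbasis, the eigenvalues of $W$ are therefore $\lambda_k^2-\sigma^2$ for $k$ in some set $\mathcal I\subseteq\{1,\dots,r\}$, and zero otherwise. Substitution gives
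$$V(H)=-p\sigma-\sum_{k\in\mathcal I}\frac{(\lambda_k-\sigma)^2}{2\lambda_k}.$$
The set $\mathcal M$ is nonempty because $p\ge r$. On it $V$ takes the smallest of these values, that of $\mathcal I=\{1,\dots,r\}$. Every other critical point has $|\mathcal I|<r$, which gives the remaining claims. ∎

**Lemma 5.** *For each $\epsilon>0$ there is an integer $m_0$ such that, on $\mathcal E$, no times $t_1\le T_0<\dots<T_{m_0}\le n\log^2n$ satisfy $\|H_{T_{j+1}}-H_{T_j}\|\ge\epsilon$ for all $j$.*

*Proof.* The inequality of Łojasiewicz (1963) states that near a critical point $H_*$ of an analytic function, $\|\nabla V\|\ge\kappa|V-V(H_*)|^\alpha$ for some $\alpha\in(0,1)$. Let $\mathcal V$ be the finite set of critical values. By compactness, a single choice of $\kappa$ and $\alpha$ gives $\|\nabla V\|\ge\kappa\operatorname{dist}(V,\mathcal V)^\alpha$ on all of $\mathcal B$.

Let $\varphi$ be a primitive of $\operatorname{dist}(\cdot,\mathcal V)^{-\alpha}$. It is Hölder continuous with exponent $1-\alpha$. Along a nonconstant trajectory, $\|\dot H\|\le C(-\dot V)/\|\nabla V\|$. The trajectory from $H$ to $\Phi_1(H)$ therefore has length at most
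$$C\big[\varphi(V(H))-\varphi(V(\Phi_1(H)))\big].$$

Approximate the process by a curve that follows the flow and restarts from $H_{t_1+jn}$ for $j=0,1,\dots$. By (10), both the approximation error and the jumps are $O(n^{-1/3})$. There are at most $\log^2n$ pieces. Their length bounds telescope, with an error of $O(n^{-(1-\alpha)/3})$ at each restart. The curve thus has bounded total variation, which proves the lemma. ∎

### B.3 Escape from saddle points

That noise drives a recursion away from unstable points is a classical idea (Pemantle, 1990). We need a quantitative version for saddle points that are not isolated. We obtain it by using a Schur complement to measure the distance from matrices of low rank.

**Lemma 6.** *For each $H_*\in\mathcal S$ there are $\epsilon_*>0$ and $C$ with the following property. Let $T\le N$ be a stopping time, and let $T'$ be the first $t\ge T$ with $t\ge\tau$ or $\|H_t-H_*\|>\epsilon_*$. Then $\mathbb E(T'-T)\le Cn\log n$.*

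*Proof.* By Lemma 4, we may choose orthonormal bases in which $H_*$ has an invertible square upper left block and is zero elsewhere, while $\Delta=\operatorname{diag}(\Delta_1,\Delta_2)$. Near $H_*$, define
$$S(H)=H_{22}-H_{21}H_{11}^{-1}H_{12},\qquad L_1=\begin{pmatrix}-H_{21}H_{11}^{-1}&I\end{pmatrix},\qquad L_2=\begin{pmatrix}-H_{11}^{-1}H_{12}\\I\end{pmatrix}.$$
If $H_*=0$, take $S(H)=H$ and let $L_1,L_2$ be identities. Extend $S$ from a neighborhood of $H_*$ to a smooth function with compact support. Below, $T\le t<T'$, and the constants in $O(\cdot)$ do not depend on the small number $\epsilon_*$.

*Drift.* The derivative of $S$ in direction $Y$ is $L_1YL_2$, and $L_1H=(0\ \ S)$. Since $\Psi(H)=H[(H^TH+\sigma^2I)^{-1/2}\Delta-I]$, we get
$$L_1\Psi(H)L_2=S(\Delta_2/\sigma-I)+O(\epsilon_*\|S\|).$$
The matrix $H\Delta L_2$ vanishes at $H_*$. By (9),
$$L_1(G^{-1}-\Gamma^{-1})H\Delta L_2=O(\epsilon_*\|K\|).$$
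Put $U=(S(H),K)$. Taylor's theorem, (4) and Lemma 3(a) now give
$$n\mathbb E_t\delta U=\Lambda U+O(\epsilon_*\|U\|+1/n),\qquad\mathbb E_t\|\delta U\|^6\le Cn^{-6},\tag{11}$$
where $\Lambda(S,K)=(S(\Delta_2/\sigma-I),-2K)$. The operator $\Lambda$ is symmetric, and it is invertible by (A2). Let $P_+$ and $P_-$ project onto its positive and negative eigenspaces.

*Noise.* By Lemma 4, there are unit vectors $v_1\in\ker H_*^T$ and $v_2\in\ker H_*$ with $\Delta v_2=\lambda v_2$ and $\lambda>\sigma$. They determine a coordinate of $S$ that lies in the range of $P_+$. Up to an error of $L^2$ norm $O(\epsilon_*+1/n)$, that coordinate of $n\,\delta S$ equals
$$(v_1^Ty)(x^Tv_2)-(v_1^Ty_J)(X_J^Tv_2).$$
The two terms are conditionally independent. By Lemma 1 and (A1), the first has conditional variance at least
$$\mathbb E_t\big[(x^Tv_2)^2\operatorname{Var}_t(v_1^Ty\mid x)\big]\ge c^{-1}\lambda\eta(1-\rho)\,v_1^TG^{-1}v_1 .$$
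Hence $\mathbb E_t\|P_+\delta U\|^2\ge\kappa_1n^{-2}$, with the same $\kappa_1>0$ for all small $\epsilon_*$.

*A submartingale.* Let $\psi(U)=\|P_+U\|^2-b\|P_-U\|^2$. Choose $b\in(0,1)$ so small that $\mathbb E_t\psi(\delta U)\ge\kappa_1/(2n^2)$. We also have $\nabla\psi(U)\cdot\Lambda U\ge\kappa b\|U\|^2$.

Put $u=n\psi(U)$ and $h=\|U\|^2+1/n$. Once $\epsilon_*$ is small compared with $b$, (11) and the boundedness of $U$ yield
$$\mathbb E_t\delta u\ge\kappa h,\qquad\mathbb E_t\big(|\delta u|^2+|\delta u|^3\big)\le Ch .$$
For the first bound, the error $O(\|U\|/n)$ is absorbed because $\|U\|/n\le h/\sqrt n$.

Let $f(u)=\operatorname{arsinh}(\vartheta u)$ with $0<\vartheta\le1$. Then $|f''|\le\vartheta f'$ and $f'(u+s)\le(1+|s|)f'(u)$. Therefore
$$f(u+s)-f(u)\ge f'(u)\big(s-\vartheta(s^2+|s|^3)\big).$$
Also $f'(u)\ge\vartheta/(1+|u|)\ge\vartheta/(nh)$. For a small fixed $\vartheta$, it follows that
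$$\mathbb E_t\,\delta f(u)\ge\kappa/n .$$

Since $S$ is bounded, $f(u)\le\log n+C$ at all times. On $\{T<T'\}$, we have $f(u_T)\ge-\log n-C$. Optional stopping completes the proof. ∎

### B.4 Proof of Theorem 1

We may assume $\omega_n\le\log n$. Take $\varepsilon>0$ smaller than the gap between the two lowest critical values, and put $\mathcal N=\{V<\min V+\varepsilon\}$.

*Reaching $\mathcal N$.* Cover $\mathcal S$ by finitely many open balls with centers $H_*\in\mathcal S$ and radii $\epsilon_*/2$, as given by Lemma 6. The part of $\mathcal B$ outside these balls and outside $\mathcal N$ is compact and contains no critical point. So $\|\Phi_1(H)-H\|\ge2\epsilon$ there, for some $\epsilon>0$ that we take smaller than all the radii.

Let $T_0=t_1$. Let $T_{j+1}$ be the first time after $T_j$ at which $\|H_t-H_{T_j}\|\ge\epsilon$, capped at $N$. Suppose that $\mathcal E$ holds and $H_{T_j}\notin\mathcal N$. If $H_{T_j}$ lies in none of the balls, then $T_{j+1}-T_j\le n$ by (10). Otherwise, $T_{j+1}$ is at most the exit time in Lemma 6. Hence
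$$\mathbb E\big[(T_{j+1}-T_j)\,\mathbf 1\{\mathcal E,\ H_{T_j}\notin\mathcal N\}\big]\le Cn\log n .$$
By Lemma 5, $T_{m_0}>\omega_nn\log n$ on $\mathcal E$. If $\mathcal N$ has not been reached by time $\omega_nn\log n$, then one of the first $m_0$ gaps starts outside $\mathcal N$ and has length at least $(\omega_n-2)n\log n/m_0$. By Markov's inequality, this happens on $\mathcal E$ with probability $O(1/\omega_n)$.

*Staying near $\mathcal M$.* The map $\Phi_1$ sends the closure of $\mathcal N$ into a compact subset of $\mathcal N$. By (10), on $\mathcal E$, if $H_t\in\mathcal N$ then $H_{t+n}\in\mathcal N$, and $V\le\min V+2\varepsilon$ in between. This continues until time $n^\gamma$. Since $\varepsilon$ is arbitrary,
$$H_t^TH_t\to(\Delta^2-\sigma^2I)_+,\qquad G_t-\Gamma(H_t)\to0\tag{12}$$
in probability, uniformly over the stated range.

*Consequences.* We have $\hat X^T\hat X=cG$ and
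$$n^{-1}X^T\Pi_tX=H^TG^{-1}H=H^TH(H^TH+\sigma^2I)^{-1/2}+o_P(1).$$
This gives (2) and the limiting eigenvalues.

If $k\le r$ and $\lambda_k$ is simple, the $k$-th eigenvector of $G$ is asymptotically parallel to the $k$-th column of $H$. That column has squared norm tending to $\lambda_k^2-\sigma^2$. The squared cosine in the theorem therefore tends to $(\lambda_k^2-\sigma^2)/\lambda_k^2=1-\theta_1/\theta_k^2$.

Finally, from the random start $\|H_0\|=O_P(n^{-1/2})$. By (4), Lemma 3 and Gronwall's inequality, with high probability
$$\|H_t\|\le C(1+t/n)\,n^{-1/3}e^{Ct/n}\qquad(t<N).$$
For small $\kappa$, this tends to zero uniformly over $t\le\kappa n\log n$. ∎

## Appendix C: Proof of the Limit Law

The argument is a form of the contraction method (Rösler, 1992).

Let $D_*=\operatorname{diag}\big((\lambda_k^2-\sigma^2)^{1/2}\big)_{k\le r}$ and $\Theta=\operatorname{diag}(\theta_k)_{k\le r}$. Let $Q_s$ be the orthonormal polar factor of the first $r$ columns of $H_s$. We prove Theorem 2 with $Q=Q_t$, where $t=t_n$.

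Fix integers $m$ and $l$, and put $t'=t-mln$. Points of $\mathcal M$ are fixed by the flow. So (10) and (12) give, uniformly for $t'\le s\le t$,
$$H_s=(Q_{t'}D_*\ \ 0)+o_P(1),\qquad Q_{t'}^T(cG_s)^{-1}=\Theta^{-1}Q_{t'}^T+o_P(1).\tag{13}$$
In particular, $Q_t=Q_{t'}+o_P(1)$.

Put $z_i=Q_{t'}^Ty_i$. For $\xi\in\mathbb R^r$, define
$$\chi_s(\xi)=\big\langle X_i(e^{\mathrm i\xi^Tz_i}-1)\big\rangle,\qquad\chi_*(\xi)=\mathbb E\big[X_1(e^{\mathrm i\xi^TZ_{X_1}}-1)\big],$$
where the average is taken at time $s$, and let
$$\varepsilon_s(\xi)=\sup_{x\in\operatorname{supp}F}\big|x^T(\chi_s(\xi)-\chi_*(\xi))\big|\le4 .$$
By (13), $\langle z_iX_i^T\rangle=(D_*\ \ 0)+o_P(1)$. Also $\mathbb E[Z_{X_1}X_1^T]=(D_*\ \ 0)$. Thus the linear terms of $\chi_s$ and $\chi_*$ agree asymptotically. Second moments are bounded, so
$$\varepsilon_s(\xi)\le C\|\xi\|^2+o_P(1),\tag{14}$$
with $C$ independent of $m$ and $l$.

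The branching property gives
$$\mathbb Ee^{\mathrm i\xi^TZ_x}=\exp\big(c\,x^T\chi_*(\Theta^{-1}\xi)\big).$$
For the newcomer, use Lemma 1, (13) and the fact that the edge probabilities are $O(1/n)$. Uniformly in $x$ and $s$, they give
$$\mathbb E_s\big[e^{\mathrm i\xi^TQ_{t'}^Ty}\mid x\big]=\exp\big(c\,x^T\chi_s(\Theta^{-1}\xi)\big)+o_P(1).$$
Both exponents have nonpositive real part, so
$$\Big|\mathbb E_s\big[e^{\mathrm i\xi^TQ_{t'}^Ty}\mid x\big]-\mathbb Ee^{\mathrm i\xi^TZ_x}\Big|\le c\,\varepsilon_s(\Theta^{-1}\xi)+o_P(1).\tag{15}$$

Now apply (3) to $\chi_s(\xi)$ over $l$ generations. The increments are $O(1/n)$, so the martingale part is $o_P(1)$ by Doob's inequality. For $x'\in\operatorname{supp}F$, the weight $x'^Tx$ is nonnegative with mean $\lambda_1$. Hence (15) yields, for $t'+ln\le s\le t$,
$$\varepsilon_s(\xi)\le4e^{-l}+\theta_1\max_{s-ln\le s'\le s}\varepsilon_{s'}(\Theta^{-1}\xi)+o_P(1).$$
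Iterating $m$ times and using (14),
$$\varepsilon_t(\xi)\le4m\theta_1^me^{-l}+C(\theta_1/\theta_r^2)^m\|\xi\|^2+o_P(1).$$
Insert this in (15) with $s=t$ and $x=w$, and replace $Q_{t'}$ by $Q_t$. Letting $n\to\infty$, then $l\to\infty$, then $m\to\infty$ shows that the characteristic function of $Q_t^Ty$ converges to that of $Z_w$. ∎

## Appendix D: Proof of the Rotation Theorem

Equation (1) is equivariant under orthogonal maps, so we may take $Q=I$. Put $N=\lfloor Tnc\rfloor$ and $t_1=\lceil n\log n\rceil$. Choose $\ell=\log^kn$, with $k\ge2$ so large that initially
$$\max_i\|y_i-X_i\|\le\ell c^{-1/2}/\log n$$
with high probability. We repeatedly use $c\le n$.

Regress the embedding on the latent positions by setting
$$\hat\Delta=\langle X_iX_i^T\rangle,\quad M=H\hat\Delta^{-1},\quad e_i=y_i-MX_i,\quad R=\langle e_ie_i^T\rangle,\quad D=M^TM-I .$$
Then $\langle e_iX_i^T\rangle=0$ and $G=M\hat\Delta M^T+R$. Write $e=y-Mx$ for the newcomer's residual. The normal equations and Pythagoras' theorem give the exact updates
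$$n\,\delta M=(ex^T-e_JX_J^T)\hat\Delta_{t+1}^{-1},\qquad n\,\delta R=ee^T-e_Je_J^T-n\,\delta M\,\hat\Delta_{t+1}\delta M^T.\tag{16}$$

Let $\tau$ be the first time at which one of the following fails:

1. $\|D\|\le\ell c^{-1/2}$;
2. $\max_i\|e_i\|\le\ell^3c^{-1/2}$;
3. $\hat\Delta$ and $\langle\nu(X_i)X_iX_i^T\rangle$ are within $\ell n^{-1/2}$ of their expectations.

**Step 1: one-step estimates.** Let $t<\tau$. Then the $y_i$, $M^{-1}$ and $G^{-1}$ are bounded, and $R=\tilde O(1/c)$. Since $H=(G-R)M^{-T}$, Lemma 1 gives $\mathbb E_t[e\mid x]=Lx$, where
$$L=G^{-1}H-M=-M^{-T}D-G^{-1}RM^{-T}.\tag{17}$$
In particular, $\|L\|\le C\ell c^{-1/2}$.

Given $x$, the vector $e-Lx$ is a sum of independent centered terms of size $O(1/c)$ and total variance $O(1/c)$. By Bernstein's inequality, $\|e\|\le C\ell c^{-1/2}$ except with conditional probability at most $Ce^{-\kappa\log^2n}$. We always have $\|e\|\le Cn$. So the exceptional event contributes $O(n^{-10})$ to each conditional expectation below, and with high probability it never occurs before time $\min(\tau,N)$.

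Outside that event, $\delta M=\tilde O(n^{-1}c^{-1/2})$ and $\delta R=\tilde O(n^{-1}c^{-1})$. Apply Azuma's inequality to the truncated increments, with a union bound over time intervals. With high probability, every sum of $j$ consecutive conditionally centered increments before $\min(\tau,N)$ is
$$\tilde O(\sqrt j\,n^{-1}c^{-1/2})\ \text{ for }M,\ D\text{ and }M(I-D/2),\qquad\tilde O(\sqrt j\,n^{-1}c^{-1})\ \text{ for }R.\tag{18}$$

Finally, $\hat\Delta_{t+1}^{-1}=\hat\Delta^{-1}+O(1/n)$ and $\mathbb E_t[e_JX_J^T]=0$. By (16),
$$n\mathbb E_t\delta M=L\Delta\hat\Delta^{-1}+\tilde O(c^{-3/2})=L+\tilde O(c^{-1/2}\|D\|+c^{-3/2}).\tag{19}$$

**Step 2: the shape is preserved.** Equations (17) and (19) give $n\mathbb E_t\delta D=-2D+\tilde O(1/c)$. By (18) and Lemma 2,
$$\|D_t\|\le e^{-2t/n}\|D_0\|+\tilde O(1/c)\qquad(t\le\min(\tau,N)).\tag{20}$$
Since $\|D_0\|\le C\ell c^{-1/2}/\log n$, condition 1 holds at time $\min(\tau,N)$.

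By (18) and (19), $M$ moves by at most $C\ell c^{-1/2}$ in one generation. With high probability, none of the $O(n^2)$ vertices seen by time $N$ survives $4\log n$ generations. Each residual starts with norm at most $C\ell c^{-1/2}$ and changes only through $M$. It therefore stays below $C\ell c^{-1/2}\log n$, and condition 2 also holds at time $\min(\tau,N)$.

At each time, the latent positions are i.i.d. from $F$. Hoeffding's inequality and a union bound give condition 3 for all $t\le N$. Hence $\tau>N$ with high probability.

**Step 3: the residual covariance.** For $t\ge t_1$, (17) and (20) show that $D$ and $L$ are $\tilde O(1/c)$. Conditions 1–3 give
$$G^{-1}=M\Delta^{-1}M^T+\tilde O(c^{-1/2}),\qquad\langle\nu(X_i)y_iy_i^T\rangle=M\Delta\bar\Sigma\Delta M^T+\tilde O(c^{-1/2}).$$
By Lemma 1,
$$\mathbb E_t[ee^T]=L\Delta L^T+c^{-1}G^{-1}\langle\nu(X_i)y_iy_i^T\rangle G^{-1}=c^{-1}M\bar\Sigma M^T+\tilde O(c^{-3/2}).$$
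With $R'=R-c^{-1}M\bar\Sigma M^T$, (16) therefore gives $n\mathbb E_t\delta R=-R'+\tilde O(c^{-3/2})$.

Over at most $n$ steps, both the martingale part of $R$ and the change in $c^{-1}M\bar\Sigma M^T$ are $\tilde O(c^{-3/2})$. Applying Lemma 2 to $R'$ from time $t_1$, we obtain
$$R=c^{-1}M\bar\Sigma M^T+\tilde O(c^{-3/2})\qquad(2t_1\le t\le N).$$

**Step 4: the rotation.** For $t\ge2t_1$, (17) and (19) now give
$$n\mathbb E_t\delta M=MY+\tilde O(c^{-3/2}),\qquad Y=-D-c^{-1}\Delta^{-1}\bar\Sigma=\tilde O(1/c).$$
Let $P=M(I-D/2)$, which is a polynomial in $M$. Its derivative in the direction $MY$ is
$$\tfrac12M(Y-Y^T)+O(\|D\|\|Y\|).$$
Because $D$ is symmetric, $\tfrac12(Y-Y^T)=-\Omega/c$. The Taylor remainder in $\delta P$ is $\tilde O(n^{-2}c^{-1})$. Thus
$$\mathbb E_t\delta P=-\frac1{nc}P\Omega+\tilde O(n^{-1}c^{-3/2}).$$
Over at most $Tnc$ steps, the error terms sum to $\tilde O(c^{-1/2})$. By (18), the martingale part is $\tilde O(n^{-1/2})$. By Step 2, $P_t=I+\tilde O(c^{-1/2})$ for $t\le2t_1$. Since $\Omega$ is bounded, Gronwall's inequality gives
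$$P_t=\exp\big(-t\Omega/(nc)\big)+\tilde O(c^{-1/2})\qquad(t\le N).$$
Finally, $y_i=M_tX_i+e_i=P_tX_i+\tilde O(c^{-1/2})$ uniformly in $i$ and $t$. Transposing and multiplying by $\sqrt\rho$ proves Theorem 3. ∎

## References

- Bengio, Y., Paiement, J.-F., Vincent, P., Delalleau, O., Le Roux, N., and Ouimet, M. (2003). Out-of-sample extensions for LLE, Isomap, MDS, eigenmaps, and spectral clustering. *NeurIPS*.
- Bordenave, C., Coste, S., and Nadakuditi, R. R. (2023). Detection thresholds in very sparse matrix completion. *Found. Comput. Math.*
- Bordenave, C., Lelarge, M., and Massoulié, L. (2018). Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. *Ann. Probab.*
- Dong, D., and McKenzie, T. (2026). Bethe Hessian recovery through the Kesten–Stigum regime. arXiv:2610.41802.
- Fiori, M., Marenco, B., Larroca, F., Bermolen, P., and Mateos, G. (2023). Gradient-based spectral embeddings of random dot product graphs. arXiv:2307.13818.
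- Kesten, H., and Stigum, B. P. (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*
- Krzakala, F., et al. (2013). Spectral redemption in clustering sparse networks. *PNAS*.
- Kumar, A., Tang, M., and Sengupta, S. (2026). Predictive subsampling for scalable inference in networks. arXiv:2602.16041.
- Levin, K., Roosta-Khorasani, F., Mahoney, M. W., and Priebe, C. E. (2018). Out-of-sample extension of graph adjacency spectral embedding. arXiv:1802.06307.
- Levin, K., Roosta, F., Tang, M., Mahoney, M. W., and Priebe, C. E. (2019). Limit theorems for out-of-sample extensions of the adjacency and Laplacian spectral embeddings. arXiv:1910.00423.
- Lipshutz, D., and Lipshutz, R. J. (2026). Global stability of a Hebbian/anti-Hebbian network for principal subspace learning. arXiv:2601.13170.
- Łojasiewicz, S. (1963). Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS.
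- Makur, A., Mossel, E., and Polyanskiy, Y. (2020). Broadcasting on random directed acyclic graphs. *IEEE Trans. Inform. Theory*.
- Massoulié, L. (2014). Community detection thresholds and the weak Ramanujan property. *STOC*.
- Mézard, M., and Parisi, G. (2001). The Bethe lattice spin glass revisited. *Eur. Phys. J. B*.
- Mossel, E., Neeman, J., and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*.
- Mossel, E., Neeman, J., and Sly, A. (2018). A proof of the block model threshold conjecture. *Combinatorica*.
- Pehlevan, C., Hu, T., and Chklovskii, D. B. (2015). A Hebbian/anti-Hebbian neural network for linear subspace learning. arXiv:1503.00669.
- Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*
- Qin, S., et al. (2023). Coordinated drift of receptive fields in Hebbian/anti-Hebbian network models during noisy representation learning. *Nature Neuroscience*.
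- Rösler, U. (1992). A fixed point theorem for distributions. *Stochastic Process. Appl.*
- Stephan, L., and Massoulié, L. (2020). Non-backtracking spectra of weighted inhomogeneous random graphs. arXiv:2004.07408.
- Sussman, D. L., Tang, M., Fishkind, D. E., and Priebe, C. E. (2012). A consistent adjacency spectral embedding for stochastic blockmodel graphs. *J. Amer. Statist. Assoc.*
- Tang, M., Park, Y., and Priebe, C. E. (2013). Out-of-sample extension for latent position graphs. arXiv:1305.4893.
- Wu, Y., et al. (2021). Streaming belief propagation for community detection. arXiv:2106.04805.
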